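# ByPASS: Strongly Convex SGD when Every Worker Is an Adaptive Multiplicative Attacker

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed learning in which the server has no trusted data and every worker may multiply each gradient by an adaptively chosen nonzero number of either sign. The losses are smooth, their mean is strongly convex in dimension $d\ge2$, and the gradient noise has a bounded third moment. We show that $m$ such workers are worth $\min\{m,\sqrt{md}\}$ honest workers in the minimax sense. This holds for small enough target error and up to factors polynomial in the condition number, which the lower bound takes to be at least 3. For $m>d$ the upper bound also needs a lower bound on the noise covariance. Our first algorithm, ByPASS, perturbs each query at random and uses the response to give each message a signed reputation score. A spectral variant, ByPASS++, covers $m>d$. For a fixed problem with a Lipschitz Hessian, we also show that the attack need inflate the asymptotic variance by no more than $d/(d-1)$. In Gaussian mean estimation, a factor $d/(d-\frac12)$ is unavoidable.

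## 1 Introduction

Large models are commonly trained by a server that collects stochastic gradients from many workers. The statistical benefit is a linear speedup: with $m$ workers, each needs $m$ times fewer samples. Byzantine workers put this benefit at risk. Most defenses limit the influence of suspicious gradients, so they rely on some workers being honest.

Regatti, Chen and Gupta [1] observed that a corrupted gradient can still be useful. Their algorithms, ByGARS and ByGARS++, weight the workers by reputation scores that may be negative. In their experiments, training with only sign-flipping workers matched training with no attack. They prove that ByGARS++ converges for strongly convex objectives under multiplicative attacks. The proof needs an auxiliary dataset, bounded iterates, multipliers that are i.i.d. over time, and at least one multiplier with nonzero mean. It gives no rate.

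This leaves open how much a group of attackers is worth. The question is sharpest when the attackers are not stationary. A worker that tosses a fair coin for each sign sends messages of mean zero, which no fixed score can repair. A worker that also adapts the magnitude to the gradient reveals only the line that the gradient spans.

We determine the worth of such workers. The main idea is that strong convexity can take the place of the auxiliary dataset. If the server moves its query by a distance $t$ along a unit vector $u$, the true gradient gains at least $\mu t$ in direction $u$. This response has a known sign, and an attacker cannot rescale the gradient without rescaling the response too.

For a random $u$, the noise of a batch of size $B$ has a component of only about $\sigma/\sqrt{dB}$ along $u$. A probe of length about $\sigma/(\mu\sqrt{dB})$ can therefore be read in a single message. This length is below the attack-free error $\sigma/(\mu\sqrt{mB})$ exactly when $m\le d$. We prove that $m\approx d$ is the threshold for linear speedup for every protocol.

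**Table 1.** Leading term of the number of samples per worker needed for $\|\hat w-w_*\|\le\varepsilon$. Here $N_0=\sigma^2/(\mu\varepsilon)^2$, and polynomial factors in the condition number are omitted.

| Method | Multipliers | Auxiliary data | Samples per worker |
|---|---|---|---|
| No attack | all equal to 1 | no | $N_0/m$ |
| ByGARS++ [1] | i.i.d., some mean nonzero | yes | no rate |
| ByPASS | arbitrary nonzero | no | $N_0/\min\{m,d\}$ |
| ByPASS++ ($m\ge d$, nonsingular noise, small $\varepsilon$) | arbitrary nonzero | no | $N_0/\sqrt{md}$ |
| Lower bound | fair random signs | no | $N_0/\min\{m,\sqrt{md}\}$ |

**Our Contributions:** All results assume $d\ge 2$, smooth losses, a strongly convex objective and a third moment bound (Assumption 1).

1. We give a finite-sample guarantee for ByPASS against any nonzero multipliers. Its leading term has linear speedup for $m\le d$, and each score costs $O(d)$ operations (Theorem 1).
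2. For $m\ge d$, nonsingular noise and small $\varepsilon$, we show that ByPASS++ has speedup $\sqrt{md}$ without knowing the noise law (Theorem 2).
3. We prove a lower bound that matches both leading terms up to factors in the condition number (Theorem 3).
4. For a fixed problem with a Lipschitz Hessian, we attain the attack-free asymptotic variance up to a factor $d/(d-1)$, with no dependence on the condition number. A relative loss of order $1/d$ is necessary in general (Theorem 4).

## 2 Related Work

**Byzantine SGD (honest majority):** Krum [2], median of means [3] and history-based filtering [4] all need most workers to be honest. Shi et al. [5] give tight complexity bounds for methods built on robust aggregators in this regime. These guarantees do not apply when every worker attacks.

**Byzantine SGD (no honest majority):** Zeno [6], FLTrust [7] and Bant [8] score gradients using trusted server data. Their weights are nonnegative, so they do not undo a reversed gradient. ByGARS [1] uses signed scores and is the closest work to ours. We keep its multiplicative attack, and we remove the auxiliary data, the stationarity and the condition on the means. In exchange, our multipliers are nonzero and our server chooses the query points and batch sizes.

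**Optimization from gradient directions:** Normalized gradient methods [9, 10] and the recent subspace method of Richtárik and Mahran [11] take steps that ignore the length of the gradient. They assume that its sign is correct.

**Origins of the techniques:** Random perturbation of queries is standard in zeroth-order optimization [12]. Injecting a random signal and checking for it in the response resembles dynamic watermarking in control [13]. The loss of one dimension to an unknown gain has an analogue in noncoherent communication [14]. ByPASS++ applies spherical principal component analysis [15] after whitening. The exponent in $\sqrt{md}$ comes from the $(d/n)^{1/4}$ rate for symmetric Gaussian mixtures [16, 17]. We show that adaptive queries cannot beat this rate in the worst case, and that they attain it under arbitrary multipliers and unknown, anisotropic, non-Gaussian noise.

## 3 Problem setup

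There are $m$ workers and one server. The goal is to find the minimizer $w_*$ of
$$F(w)=\mathbb E_{z\sim\mathcal D}\,f(w,z),\qquad w\in\mathbb R^d,\quad d\ge2 .$$
The server sends *requests* $(x,b)$ to workers, possibly several in one round. On such a request, a worker draws $b$ fresh independent samples and computes
$$g=\frac1b\sum_{l=1}^b\nabla f(x,z_l).$$
The server receives $h=\kappa g$. The multiplier $\kappa\in\mathbb R\setminus\{0\}$ is chosen separately for each message by an adversary who sees all queries and samples. A protocol uses $N$ *samples per worker* if the batch sizes requested from each worker always sum to at most $N$. The server has no samples of its own.

Some restriction on $\kappa$ and $d$ is necessary. If $\kappa=0$ were allowed, every message could be $0$. If $d=1$, every nonzero gradient could be replaced by $1$.

The server knows the strong convexity constant $\mu$, the smoothness constant $L$, the noise level $\sigma>0$ and a bound $R\ge\|w_*\|$. We write $Q=L/\mu$ and $n(y)=\nabla F(y)/\|\nabla F(y)\|$. The letters $c,C$ denote positive absolute constants that may change from line to line. For unit vectors, $\operatorname{dist}(u,v)=\min\{\|u-v\|,\|u+v\|\}$ is a metric on the lines they span. We often use
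$$\Big\|\frac v{\|v\|}-\frac a{\|a\|}\Big\|\le\frac{2\|v-a\|}{\|a\|}.\tag{1}$$

## 4 Algorithm

The ideal score for a message is $1/\kappa$, as noted in [1]. Here a worker's past says nothing about its next multiplier, so every message needs a score of its own.

Both algorithms use the same outer loop. It calls a routine $\textsf{Line}(y)$, which returns a unit vector that estimates $\pm n(y)$. A second call, displaced along the estimated level set, settles the sign.

> **Algorithm 1: Outer loop** (accuracy $\varepsilon$, failure probability $\beta$)
>
> 1. Set $w=0$, $J=\lceil\log_2(R/\varepsilon)\rceil$, $T=\lceil64Q^2\rceil$ and $\varphi=1/(66Q^3)$.
> 2. For $j=J,\dots,1$, set $r=2^j\varepsilon$ and $\delta=\beta/(4Tj^2)$, and repeat $T$ times:
>    - Let $\ell=\textsf{Line}(w)$, and choose a unit vector $u\perp\ell$.
>    - Let $\ell'=\textsf{Line}(w+4\varphi Qr\,u)$, with its sign chosen so that $\langle\ell',u\rangle\ge0$.
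>    - Update $w\leftarrow w-\frac r{8Q}\ell'$.
> 3. Return $w$.

The routine receives the current $r,\varphi,\delta$ and uses
$$\nu=\frac{\sigma}{\mu r},\qquad t=\frac{\varphi r}{64Q},\qquad K=\Big\lceil\Big(\frac{2Q}{\varphi\delta}\Big)^p\Big\rceil,$$
where $p$ is a sufficiently large absolute constant. A zero message receives score zero. If an output is undefined, the routine returns a fixed unit vector. Remaining choices of signs and ties follow fixed rules that depend only on lines.

### 4.1 ByPASS

ByPASS (Byzantine SGD with Probe-Assisted Signed Scores) is Algorithm 1 with the following routine.

> **Algorithm 2: $\textsf{Line}(y)$ with probe scores**
>
> 1. Set $B=\lceil K(1+\nu+\nu^2/\min\{m,d\})\rceil$ and $k=\min\{d,B\}$.
> 2. If $d<\sqrt K$, make one request $(y,B)$ and return the normalized message.
> 3. Otherwise draw independent uniform unit vectors $u_1,\dots,u_{mK}$. Make the requests $(y+tu_i,B)$, giving $K$ to each worker, and receive $h_i$.
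> 4. Compute $\displaystyle q_i=\frac{\langle h_i,u_i\rangle}{\langle h_i,u_i\rangle^2+\|h_i\|^2/k}$.
> 5. Return $\sum_iq_ih_i$, normalized.

When the probe is readable, $q_i\approx1/\langle h_i,u_i\rangle$, which is close to $1/\kappa_i$ times a common positive factor. The second term of the denominator limits the damage when it is not readable.

### 4.2 ByPASS++: More Workers than Parameters

For $m>d$, a probe as short as the target error can no longer be read in one message. We then score the messages against one another.

> **Algorithm 3: $\textsf{Line}(y)$ with spectral scores**
>
> 1. Set $B=\lceil K\nu^2/\sqrt{md}\rceil$. Let $x=y+\tau tu$, where $\tau$ is uniform on $[-1,1]$ and $u$ is an independent uniform unit vector.
> 2. Make $\lfloor\sqrt B\rfloor$ requests $(x,\lfloor\sqrt B\rfloor)$ to one worker. Define the symmetric matrix $\hat\Sigma$ by letting $v^T\hat\Sigma v$ be the sample median of $\langle h,v\rangle^2/\langle h,e_1\rangle^2$, for each $v=e_i+e_l$ with $i\le l$.
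> 3. Make $K$ requests $(x,B)$ to each worker, and receive $h_1,\dots,h_{mK}$. Put $\tilde h_i=\hat\Sigma^{-1/2}h_i$.
> 4. Let $v$ be a top eigenvector of $\sum_i\tilde h_i\tilde h_i^T/\|\tilde h_i\|^2$, and put $q_i=\langle\tilde h_i,v\rangle/\|\tilde h_i\|^2$.
> 5. Return $\sum_iq_ih_i$, normalized. This vector is parallel to $\hat\Sigma^{1/2}v$.

ByPASS++ uses Algorithm 3 in the stages $j\le\lceil\log_2m\rceil$ and Algorithm 2 in the others.

Both routines are invariant under rescaling any message. The iterates therefore do not depend on the attack, and in their analysis we may take $h=g$.

## 5 Convergence of ByPASS and ByPASS++

**Assumption 1.** The function $F$ is $\mu$-strongly convex and $\|w_*\|\le R$. Each $\nabla f(\cdot,z)$ is $L$-Lipschitz, $\mathbb E\nabla f(w,z)=\nabla F(w)$, and $\mathbb E\|\nabla f(w_*,z)\|^3\le\sigma^3$.

The second assumption is needed only for ByPASS++.

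**Assumption 2.** The covariance $\Sigma$ of $\nabla f(w_*,z)$ satisfies $\Sigma\succeq\lambda I$, where $\lambda>0$.

Let $0<\varepsilon\le R/2$, $0<\beta\le1/2$ and $N_0=\sigma^2/(\mu\varepsilon)^2$. The next three theorems form our main result.

**Theorem 1.** *Under Assumption 1 and any nonzero multipliers, ByPASS returns $w$ with $\|w-w_*\|\le\varepsilon$ with probability at least $1-\beta$. It takes $O(Q^2J)$ rounds, and the number of samples per worker satisfies*
$$N\le(Q/\beta)^C\Big(\frac{N_0}{\min\{m,d\}}+\sqrt{N_0}+J^C\Big).$$

**Theorem 2.** *Let $m\ge d$. There is $\varepsilon_0>0$, depending only on $m,d,\mu,L,\sigma,\lambda,R,\beta$, such that the following holds for $\varepsilon\le\varepsilon_0$. Under Assumptions 1 and 2 and any nonzero multipliers, ByPASS++ returns $w$ with $\|w-w_*\|\le\varepsilon$ with probability at least $1-\beta$, and*
$$N\le(Q/\beta)^C\frac{N_0}{\sqrt{md}}.$$

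**Theorem 3.** *Let $Q\ge3$ and $\varepsilon\le R/12$, and let the multipliers be independent fair signs. Suppose a protocol has error at most $\varepsilon$ with probability at least $2/3$ on every problem that satisfies Assumptions 1 and 2 with $\lambda=\sigma^2/(2d)$. Then*
$$N\ge c\,\frac{N_0}{\min\{m,\sqrt{md}\}}.$$

The hard problems in Theorem 3 have Hessians that vary on the scale $\varepsilon$. For a fixed smoother problem the attack eventually costs much less. Let $H$ be the Hessian of $F$ at $w_*$. Then $V_*=H^{-1}\Sigma H^{-1}$ is the classical asymptotic covariance with no attack [18].

**Theorem 4.**

*(a) Fix $m$ and a problem that satisfies Assumption 1 and $\nabla F(w)=H(w-w_*)+O(\|w-w_*\|^2)$. There is a protocol, which knows neither $H$ nor $\Sigma$, with the following property under any nonzero multipliers. As $N\to\infty$, its scaled error $\sqrt{mN}(\bar w-w_*)$ converges in distribution to a centered Gaussian whose covariance has trace $\frac d{d-1}\operatorname{tr}V_*$.*

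*(b) Let $f(w,z)=\frac12\|w-z\|^2$ with $z\sim\mathcal N(\theta,I)$. There is an attack under which every sequence of protocols satisfies*
$$\liminf_{N\to\infty}\ mN\sup_{\|\theta\|\le R}\mathbb E\|\hat w-\theta\|^2\ge\frac d{d-1/2}\operatorname{tr}V_* .$$

Theorem 4 is proved in Appendix A. Appendix B extends Theorems 1 and 2 to mixed attacks, in which fewer than a quarter of the workers send arbitrary vectors.

### Proof of Theorem 1

Call $\textsf{Line}$ *reliable* if, whenever $r/8\le\|y-w_*\|\le2r$, its output $\ell$ satisfies $\operatorname{dist}(\ell,n(y))\le\varphi$ with probability at least $1-\delta$.

**Lemma 1.** *If every call is reliable, Algorithm 1 returns $w$ with $\|w-w_*\|\le\varepsilon$ with probability at least $1-\beta$.*

*Proof.* Each call uses fresh samples, and $\sum_j2T\cdot\beta/(4Tj^2)\le\beta$. We may therefore assume that every call made in the stated range succeeds. It suffices to show that a stage which starts with $D:=\|w-w_*\|\le r$ ends with $D\le r/2$.

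Suppose $r/4\le D\le r$, and let $y=w+4\varphi Qr\,u$. Since $\|y-w\|\le r/16$, both calls are in range. As $u\perp\ell$, we have $|\langle\nabla F(w),u\rangle|\le\varphi Lr$. Strong convexity gives
$$\langle\nabla F(y),u\rangle\ge4\varphi Lr-\varphi Lr=3\varphi Lr.$$
Also $\|\nabla F(y)\|\le2Lr$, so $\langle n(y),u\rangle>\varphi$. The sign rule therefore selects the vector $\ell'$ with $\|\ell'-n(y)\|\le\varphi$. By (1), $\|n(y)-n(w)\|\le32\varphi Q^2$. Hence $\|\ell'-n(w)\|\le1/(2Q)$.

Since $\langle n(w),w-w_*\rangle\ge D/Q$, a step of length $\gamma=r/(8Q)$ gives
$$D_{\rm new}^2\le D^2-\gamma D/Q+\gamma^2\le D^2-\gamma^2 .$$
If instead $D<r/4$, any step gives $D_{\rm new}\le3r/8$. Because $T\gamma^2\ge r^2$, the distance falls below $r/4$ within the stage. It stays at most $3r/8$ afterwards. ∎

Fix $y$ in the range above and put $a=\nabla F(y)$. Then
$$\mu r/8\le\|a\|\le2Lr,\qquad Lt\le\varphi\|a\|/8.\tag{2}$$
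The noise $\nabla f(y,z)-a$ has $L^3$ norm at most $\sigma_y:=\sigma+4Lr$.

A score is correlated with the noise in its own message, which could bias the aggregate. The next lemma bounds this bias even when that noise is much larger than $\|a\|$.

**Lemma 2.** *Let $X=qh$ be one scored message in steps 3 and 4 of Algorithm 2. There is a number $P\in[\mu t,Lt]$ such that*
$$\|P\,\mathbb EX-a\|\le Lt+C\,\frac{\|a\|(\|a\|+\sigma_y/\sqrt B)}{P\sqrt k}+C\,\frac{\sigma_y^3}{B^2kP^2},\tag{3}$$
$$P^2\,\mathbb E\|X\|^2\le C\big(\|a\|^2+\sigma_y^2/B\big).\tag{4}$$

*Proof.* Write the batch gradient at $y+tu$ as $g=a+\xi+\Delta$, where $a+\xi$ is the gradient of the same batch at $y$. Then $\xi$ is independent of $u$, $\mathbb E\|\xi\|^2\le\sigma_y^2/B$, and $\|\Delta\|\le Lt\le\|a\|$. Put
$$\pi(u)=\langle\nabla F(y+tu)-a,u\rangle\in[\mu t,Lt],\qquad P=\mathbb E\,\pi(u).$$
Define two complex numbers,
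$$\omega=\langle g,u\rangle+\mathrm i\,\frac{\|g\|}{\sqrt k},\qquad\omega_0=P+\langle\xi,u\rangle+\mathrm i\,\frac{\|\xi\|}{\sqrt k}.$$
Then $X=g\operatorname{Re}(1/\omega)$. When $g=0$ we have $X=0$, and the bounds on $X$ below hold trivially.

*Step 1: $\omega_0$ stays away from zero, and $\omega$ is close to it.* We use two standard facts [19]. For each fixed $s\geq1$, a 1-Lipschitz function of $u$ deviates from its mean by $O(d^{-1/2})$ in $L^s$. An average of $B$ independent centered variables bounded by 1 has $L^s$ norm $O(B^{-1/2})$.

Let $Z=\sqrt k\,\langle\xi/\|\xi\|,u\rangle$, using any fixed direction if $\xi=0$, and let $W=1+Z^2$. Then $W$ is independent of $\xi$. Since $k\le d$, each fixed moment of $W$ is bounded by an absolute constant. From $P=\operatorname{Re}\omega_0-Z\operatorname{Im}\omega_0$ and the Cauchy–Schwarz inequality,
$$1/|\omega_0|\le\sqrt W/P.\tag{5}$$
Next,
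$$E:=\sqrt k\,|\omega-\omega_0|\le\sqrt k\,|\langle a,u\rangle|+\sqrt k\,|\langle\Delta,u\rangle-\pi(u)|+\sqrt k\,|\pi(u)-P|+2\|a\|.$$
The function $\pi$ is $2Lt$-Lipschitz on the sphere. Given $u$, the difference $\langle\Delta,u\rangle-\pi(u)$ is an average of $B$ independent centered variables bounded by $2Lt$. Since $k=\min\{d,B\}$, the two facts give $\|E\|_{L^4}\le C\|a\|$.

*Step 2: replacing $\omega$ by $\omega_0$.* Since $\|g\|\le\sqrt k\,|\omega|$, we have $\|g\|\,|\omega_0|\le|\omega|(\|g\|+E)$. With (5), this gives
$$\|X\|\le\frac{\sqrt W(\|g\|+E)}P,\qquad\|X-g\operatorname{Re}(1/\omega_0)\|\le\frac{W(\|g\|+E)E}{P^2\sqrt k}.\tag{6}$$
As $\|g\|\le2\|a\|+\|\xi\|$, the first bound proves (4). Also $|\omega_0-P|=\sqrt W\|\xi\|/\sqrt k$, so
$$\big\|(a+\Delta)\operatorname{Re}(1/\omega_0)-a/P\big\|\le\frac{Lt}P+\frac{2\|a\|W\|\xi\|}{P^2\sqrt k}.\tag{7}$$
Take expectations in (7) and in the second bound of (6), and multiply by $P$. By Cauchy–Schwarz, this gives the first two terms of (3).

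*Step 3: the noise term.* It remains to bound $\mathbb E\Psi(\xi)$, where
$$\Psi(\xi)=\mathbb E_u[\xi\operatorname{Re}(1/\omega_0)].$$
Replacing $u$ by $-u$ shows that $\Psi$ is odd. To bound its derivatives, put
$$Y=(Y_0,Y')=\big(\sqrt k(P+\langle\xi,u\rangle),\ \xi\big)\in\mathbb R^{1+d}.$$
Then $\|Y\|=\sqrt k\,|\omega_0|>0$ and $\xi\operatorname{Re}(1/\omega_0)=\sqrt k\,Y_0Y'/\|Y\|^2$.

The vector $Y_0Y'/\|Y\|^2$ is part of a column of the projector $YY^T/\|Y\|^2$. The third derivative of this projector in a direction $U$ has norm at most $C\|U\|^3/\|Y\|^3$. The constant is dimension-free, because the computation takes place in the plane spanned by $Y$ and $U$. Moving $\xi$ along $v$ corresponds to $U=(\sqrt k\langle v,u\rangle,v)$. By (5),
$$\|D^3\Psi(\xi)[v,v,v]\|\le\frac C{kP^3}\,\mathbb E_u\big[W^{3/2}\|U\|^3\big]\le\frac{C\|v\|^3}{kP^3}.$$

Now $\xi=B^{-1}\sum_l\xi_l$ with independent centered summands. Following Lindeberg's method, replace $\xi_l$ by $-\xi_l$ one index at a time, and expand $\Psi$ around the sum of the other terms. The first-order terms have mean zero and the second-order terms cancel. Therefore
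$$2\|\mathbb E\Psi(\xi)\|=\|\mathbb E\Psi(\xi)-\mathbb E\Psi(-\xi)\|\le B\cdot\frac C{kP^3}\cdot\frac{\sigma_y^3}{B^3}.$$
Multiplying by $P$ gives the last term of (3). ∎

**Lemma 3.** *For any $\varphi,\delta\in(0,1)$, Algorithm 2 is reliable.*

*Proof.* Measure gradients in units in which $\mu r=1$. Then $\|a\|\in[1/8,2Q]$, $P\ge\varphi/(64Q)$ and $\sigma_y=\nu+4Q$. The choice of $B$ gives
$$\frac{\sigma_y^2}{B\min\{m,d,B\}}\le\frac{CQ^2}K.\tag{8}$$

If $d<\sqrt K$, the single batch gradient has mean squared error at most $\sigma_y^2/B\le CQ^2/\sqrt K$. For $p$ large, Chebyshev's inequality and (1) finish this case.

Otherwise $k\ge\sqrt K$. Since $k\le B$, we have $\sigma_y^3/(B^2k)\le(\sigma_y^2/(Bk))^{3/2}$. By (2), (3) and (8), for $p$ large,
$$\|P\,\mathbb EX-a\|\le\varphi\|a\|/8+CQ^5\varphi^{-2}K^{-1/4}\le\varphi\|a\|/4.$$
The $mK$ scored messages are i.i.d. By (4) and (8), their mean $\bar X$ satisfies $P^2\,\mathbb E\|\bar X-\mathbb EX\|^2\le CQ^2/K$. Hence $\|P\bar X-a\|\le\varphi\|a\|/2$ with probability at least $1-\delta$, and (1) applies. ∎

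Lemmas 1 and 3 give the accuracy claim. There are $2TJ$ calls, each taking one round. A call in stage $j$ uses at most
$$2K^2\Big(1+2^{-j}\sqrt{N_0}+\frac{4^{-j}N_0}{\min\{m,d\}}\Big)\tag{9}$$
samples per worker, where $K\le(Qj/\beta)^C$. Summing over the calls proves Theorem 1. ∎

### Proof of Theorem 2

We first analyze the spectral step for Gaussian noise with known covariance.

**Lemma 4.** *Let $g_1,\dots,g_M$ be i.i.d. $\mathcal N(a,\Gamma)$, with $\Gamma\succ0$ and $M\ge d$. Put $\rho^2=a^T\Gamma^{-1}a$, and let*
$$S=\frac1M\sum_iy_iy_i^T,\qquad y_i=\frac{\Gamma^{-1/2}g_i}{\|\Gamma^{-1/2}g_i\|}.$$
*Suppose $\min\{\rho^2,d\}\sqrt{M/d}\ge C/\delta^2$. Then, with probability at least $1-\delta/4$, the top eigenvalue of $S$ is simple, and for its eigenvector $v$ the line of $\Gamma^{1/2}v$ contains a vector $a+\eta$ with*
$$\|\eta\|^2\le\frac{C\operatorname{tr}\Gamma}{\delta M}(1+\rho^{-2}).$$

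*Proof.* Choose an orthonormal basis in which $G=\Gamma^{-1/2}g_1\sim\mathcal N(\rho e_1,I)$. Split $S$ into blocks $S_{11},S_{21},S_{22}$ along $e_1$ and its complement. By symmetry and $\operatorname{tr}S=1$,
$$\mathbb ES=\Lambda e_1e_1^T+\frac{1-\Lambda}dI,\qquad\Lambda=\mathbb E\frac{G_1^2-G_2^2}{\|G\|^2}.$$
Write $\|G\|^{-2}=\int_0^\infty e^{-s\|G\|^2}ds$ and compute the Gaussian expectation. This gives
$$\Lambda=\rho^2\int_0^\infty(1+2s)^{-d/2-2}e^{-s\rho^2/(1+2s)}\,ds\ge\frac{\rho^2}{d+4+\rho^2}\ge\frac{\rho^2}{3d+\rho^2}.\tag{10}$$
In particular, $\Lambda M\ge\Lambda\sqrt{dM}\ge\frac14\min\{\rho^2,d\}\sqrt{M/d}$.

We use the following standard bound [20, Remark 5.40]. For $M\ge d$ i.i.d. vectors in dimension at most $d$ with sub-Gaussian norm at most $s$, the empirical second moment matrix has expected operator norm error at most $Cs^2\sqrt{d/M}$. The last $d-1$ coordinates of $y_i$ form a rotation-invariant vector of length at most 1, so we may take $s=C/\sqrt d$. Thus
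$$\mathbb E\|S_{22}-\mathbb ES_{22}\|\le\frac C{\sqrt{dM}}.$$
The summands of $S_{11}$ lie in $[0,1]$, so $\operatorname{Var}S_{11}\le(\Lambda+1/d)/M$. By Markov's inequality and the hypothesis, the event
$$\mathcal E=\{S_{11}-\|S_{22}\|\ge\Lambda/2\}$$
has probability at least $1-\delta/8$.

On $\mathcal E$, the top eigenvalue $\lambda_1\ge S_{11}$ is simple by interlacing. Its eigenvector is proportional to $(1,v')$, where $v'=(\lambda_1I-S_{22})^{-1}S_{21}$. Hence $\|v'\|\le2\|S_{21}\|/\Lambda$.

The summands of $S_{21}$ are centered. Their squared norms are $y_{i1}^2(1-y_{i1}^2)$, so Jensen's inequality and (10) give
$$\frac{\mathbb E\|S_{21}\|^2}{\Lambda^2}\le\frac{\mathbb ES_{11}(1-\mathbb ES_{11})}{M\Lambda^2}\le\frac1M\Big(1+\frac3{\rho^2}\Big)\frac{3d}{\rho^2}.$$
The line of $\Gamma^{1/2}v$ contains $a+\eta$ with $\eta=\rho\,\Gamma^{1/2}(0,v')$. The law of $v'\mathbf 1_{\mathcal E}$ is invariant under orthogonal maps of $\mathbb R^{d-1}$. Therefore
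$$\mathbb E\big[\|\eta\|^2\mathbf 1_{\mathcal E}\big]\le\frac{\rho^2\operatorname{tr}\Gamma}{d-1}\,\mathbb E\big[\|v'\|^2\mathbf 1_{\mathcal E}\big]\le\frac{24\operatorname{tr}\Gamma}M\Big(1+\frac3{\rho^2}\Big).$$
Markov's inequality completes the proof. ∎

If the gradient points along a very noisy direction, $\rho$ may be too small. The probe in step 1 of Algorithm 3 makes this unlikely.

**Lemma 5.** *Let $m\ge d$, and let Assumptions 1 and 2 hold. There is $r_0>0$, depending only on $m,d,\mu,L,\sigma,\lambda,\varphi,\delta$, such that Algorithm 3 is reliable for $r\le r_0$.*

*Proof.* Since $\operatorname{tr}\Sigma\le\sigma^2$, we have $u^T\Sigma u\le4\sigma^2/(\delta d)$ with probability at least $1-\delta/4$. The function $\tau\mapsto\langle\nabla F(y+\tau tu),u\rangle$ increases at rate at least $\mu t$. So $|\langle\nabla F(x),u\rangle|\ge\delta\mu t/4$ with probability at least $1-\delta/4$. On both events, for $p$ large,
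$$B\,\nabla F(x)^T\Sigma^{-1}\nabla F(x)\ge\frac{B\langle\nabla F(x),u\rangle^2}{u^T\Sigma u}\ge\frac{\delta^3\varphi^2K}{64^3Q^2}\sqrt{\frac dm}\ge\sqrt{\frac dm}.\tag{11}$$
It suffices to show that, for all small $r$ and conditionally on any such $x$, the routine fails with probability at most $\delta/2$.

Suppose not. Then there is a sequence of problems, radii $r\to0$ and points $y,x$ for which the conditional failure probability exceeds $\delta/2$. Along it, $B\to\infty$ and $r\sqrt B$ stays bounded. Pass to a subsequence on which
$$\Sigma\to\Gamma\succeq\lambda I,\qquad\sqrt B\,\nabla F(x)\to a,\qquad\sqrt B\,\nabla F(y)\to a_0.$$
By (2), (11) and the choice of $B$, the limits satisfy
$$\operatorname{tr}\Gamma\le\sigma^2,\quad a^T\Gamma^{-1}a\ge\sqrt{d/m},\quad\|a-a_0\|\le\frac{\varphi\|a_0\|}8,\quad\|a_0\|^2\ge\frac{K\sigma^2}{64\sqrt{md}}.$$

By the Lipschitz assumption, the noise at $x$ has covariance tending to $\Gamma$ and a uniformly bounded third moment. Lyapunov's central limit theorem therefore applies. Scaled by the square root of the batch size, a gradient from step 3 converges in law to $\mathcal N(a,\Gamma)$, and one from step 2 converges to $\mathcal N(0,\Gamma)$.

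For a nondegenerate centered Gaussian pair $(A_1,A_2)$, the unique median of $A_1^2/A_2^2$ is $\operatorname{Var}A_1/\operatorname{Var}A_2$, because the standardized pair is exchangeable. For $v=2e_1$ the ratio in step 2 is constant. The number of messages in step 2 tends to infinity, so $\hat\Sigma\to\Gamma/\Gamma_{11}$ in probability. The scale of $\hat\Sigma$ does not affect the output.

Apply Lemma 4 to the limiting model with $M=mK$. Its hypothesis holds for $p$ large, since $\min\{\rho^2,d\}\sqrt{M/d}\ge\sqrt K$. It gives
$$\|\eta\|^2\le\frac{C\sigma^2}{\delta K\sqrt{md}}\le\frac{C\|a_0\|^2}{\delta K^2}\le\Big(\frac{\varphi\|a_0\|}8\Big)^2 .$$
By (1), with probability at least $1-\delta/4$, the top eigenvalue in the limit is simple and the output is within $\varphi/2$ of the line of $a_0$.

Consider the condition that the top eigenvalue is simple and the error is less than $\varphi$. It is open as a condition on the positive definite matrix $\hat\Sigma$, the nonzero gradients and the nonzero target vector. By the portmanteau theorem, the failure probabilities have limit superior at most $\delta/4$. This is a contradiction. ∎

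Let $J_0=\lceil\log_2m\rceil$. The stages $j\le J_0$ use finitely many values of $\delta$ and have $r\le2^{J_0}\varepsilon$. For small $\varepsilon$, Lemmas 1, 3 and 5 therefore give the accuracy claim.

For small $\varepsilon$, a call in stage $j\le J_0$ costs at most $4K^24^{-j}N_0/\sqrt{md}$ samples per worker. These costs sum to at most $(Q/\beta)^CN_0/\sqrt{md}$. For the other stages, use (9) and $\sum_{j>J_0}j^C4^{-j}=O(2^{-J_0})$. They cost at most $(Q/\beta)^C(N_0/m+\sqrt{N_0}+J^C)$. Here $N_0/m\le N_0/\sqrt{md}$, and the last two terms are $o(N_0)$ as $\varepsilon\to0$. This proves Theorem 2. ∎

### Proof of Theorem 3

We make the objectives identical outside a small ball, so that long probes reveal nothing.

By a volume argument, the ball of radius $12\varepsilon$ contains a set $\Theta$ of at least $4^d$ points with pairwise distances at least $3\varepsilon$. Fix a smooth function $\chi$ that equals 1 on $[0,\frac12]$ and 0 on $[1,\infty)$. Let $r=C_1\varepsilon$, and define
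$$F_\theta(w)=\mu\|w\|^2-2\mu\langle\theta,w\rangle\chi(\|w\|/r),\qquad f(w,z)=F_\theta(w)+\langle z,w\rangle,$$
where $z\sim\mathcal N(0,s^2I)$ and $s^2=\sigma^2/(2d)$.

The second term of $F_\theta$ has gradient norm at most $C\mu\|\theta\|$ and Hessian norm at most $C\mu\|\theta\|/r$. For a large absolute constant $C_1$, the Hessian of $F_\theta$ lies between $\mu I$ and $3\mu I$, and the minimizer is $\theta$. Also $\mathbb E\|z\|^3\le(s^4d(d+2))^{3/4}\le\sigma^3$. Both assumptions hold.

Consider a request $(x,b)$. After scaling by $\sqrt b/s$, the message has density
$$p_\alpha(v)=\phi(v)\,e^{-\|\alpha\|^2/2}\cosh\langle\alpha,v\rangle,\qquad\alpha=\sqrt b\,\nabla F_\theta(x)/s,$$
where $\phi$ is the standard Gaussian density. Let $\alpha_0$ be the value of $\alpha$ for $\theta=0$. If $\|x\|\ge r$, then $\alpha=\alpha_0$. Otherwise both have norm at most $A$, where $A^2=Cbd/N_0$.

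By data processing, $\mathrm{KL}(p_\alpha\|p_{\alpha_0})\le\|\alpha-\alpha_0\|^2/2\le2A^2$. If $A\le1$, we also have $p_{\alpha_0}\ge e^{-1/2}\phi$ and
$$\int\frac{(p_\alpha-\phi)^2}\phi=\cosh(\|\alpha\|^2)-1\le A^4 .$$
The same bound holds for $\alpha_0$, so the chi-square divergence is at most $4e^{1/2}A^4$. In all cases,
$$\mathrm{KL}(p_\alpha\|p_{\alpha_0})\le7\min\{A^2,A^4\}.$$

For each worker, $\sum b\le N$ and $\sum b^2\le N^2$. By the chain rule, the laws of the whole transcript satisfy
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\mathcal I:=Cm\min\big\{Nd/N_0,\ (Nd/N_0)^2\big\}.$$
For uniform $\theta\in\Theta$, this bounds the mutual information between $\theta$ and the transcript. A successful output identifies $\theta$, so Fano's inequality gives $\mathcal I+\log2\ge\frac23d\log4$. Thus $\mathcal I\ge d/2$. It follows that $N\ge cN_0/m$ and $N\ge cN_0/\sqrt{md}$. ∎

## 6 Conclusion

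For smooth, strongly convex problems, signed reputation scores can undo nonzero multiplicative attacks without auxiliary data, stationarity or an honest worker. For bounded condition number, nonsingular noise and small target error, the optimal speedup is linear up to $m\approx d$ and grows like $\sqrt{md}$ beyond that.

The polynomial dependence on the condition number in Theorems 1 and 2 is large and has not been optimized. The threshold $\varepsilon_0$ in Theorem 2 comes from a compactness argument and is not explicit. We have not run experiments, and we do not treat non-convex objectives.

## Appendix A: Proof of Theorem 4

**Part (a).** Put $\varepsilon=N^{-9/20}$ and $t=N^{-1/3}$. Then $t^2\le\varepsilon^2/t=o(N^{-1/2})$. The protocol has three steps.

*Localization.* Run ByPASS with accuracy $\varepsilon$ and $\beta=1/\log N$. By Theorem 1, it uses $o(N)$ samples and returns $\hat w=w_*+O_P(\varepsilon)$.

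*The Hessian up to scale.* Let $\mathbf 1$ be the all-ones vector. For each $u\in\{e_1,\dots,e_d,\mathbf 1\}$, request $(\hat w+tu,\lceil\varepsilon^{-2}\rceil)$. This also costs $o(N)$ samples. The gradient is $tHu+O_P(\varepsilon)$, so
$$\frac h{\langle h,u\rangle}=\frac{Hu}{u^THu}+O_P(\varepsilon/t).$$
Let $U$ have these vectors as columns for $u=e_1,\dots,e_d$, and let $v$ be the vector for $u=\mathbf 1$. Put $\hat H=U\operatorname{diag}(U^{-1}v)$. Without the error terms, this equals $H/(\mathbf 1^TH\mathbf 1)$, and the formula is smooth near those values. Hence $\hat H^{-1}H$ is a scalar multiple of $I+E$, where $E=O_P(\varepsilon/t)$.

*One correction step.* Split each worker's remaining samples into $2d$ batches of equal size $b=(1-o(1))N/(2d)$. Request one batch at each point $\hat w+ste_j$, for $j\le d$ and $s=\pm1$. Let $\Pi_j=I-e_je_j^T$. From each message compute the scale-invariant vector
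$$D=st\,\frac{\Pi_j\hat H^{-1}h}{\langle\hat H^{-1}h,e_j\rangle}.$$
Return $\bar w=\hat w-\frac d{d-1}\bar D$, where $\bar D$ is the mean of these $2dm$ vectors.

Let $\xi$ be the mean of $\nabla f(w_*,z)$ over one batch. By the Lipschitz assumption, the batch noise at the query differs from $\xi$ by $O_P(t/\sqrt b)$. Hence
$$g=H(ste_j+\hat w-w_*)+\xi+O_P(t^2).$$
So $\hat H^{-1}h$ is parallel to $ste_j+\zeta$, where
$$\zeta=\hat w-w_*+H^{-1}\xi+stEe_j+O_P(\varepsilon^2/t).$$
Since $\zeta=O_P(\varepsilon)$,
$$D=\frac{\Pi_j\zeta}{1+s\zeta_j/t}=\Pi_j\zeta+O_P(\varepsilon^2/t).$$
Averaging over $s$ cancels the term $stEe_j$. The average of $\Pi_j$ over $j$ is $(1-1/d)I$. Therefore
$$\bar w-w_*=-\frac d{d-1}\cdot\frac1{2dm}\sum_{\text{batches}}\Pi_jH^{-1}\xi+o_P(N^{-1/2}).$$
The batches are independent. By the central limit theorem, $\sqrt{mN}(\bar w-w_*)$ has a centered Gaussian limit with covariance $\frac d{(d-1)^2}\sum_j\Pi_jV_*\Pi_j$. Its trace is $\frac d{d-1}\operatorname{tr}V_*$. ∎

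**Part (b).** Here $V_*=I$. Let the attacker replace each gradient by a canonical unit vector $u$ on its line. A request $(x,b)$ with batch mean $\bar z$ then reveals only the line of
$$G=\sqrt b\,(x-\bar z)\sim\mathcal N(\alpha,I),\qquad\alpha=\sqrt b\,(x-\theta).$$
Write $G=\varrho u$. Given $u$, the signed length $\varrho$ has density proportional to $|\varrho|^{d-1}e^{-\varrho^2/2+\eta\varrho}$, where $\eta=\langle\alpha,u\rangle$.

Let $M(\eta)$ be its mean and $v(\eta)=M'(\eta)$ its variance. Integration by parts gives $v=d+\eta M-M^2$, and hence
$$v'=\eta v+M(1-2v).$$
We have $v(0)=d$. At a first point $\eta>0$ with $v=1/2$ we would have $v'=\eta/2>0$, which is impossible. Since $v$ is even, $v>1/2$ everywhere.

The batch sum $\sum_l(z_l-\theta)=\sqrt b\,(\alpha-G)$ has total variance $bd$, of which at least $b/2$ remains after the message is seen. Its conditional mean given $\theta$, the past and the message therefore has second moment at most $b(d-\frac12)$.

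We finish with the van Trees argument [21]. Draw $\theta$ from a smooth density $\psi$ supported in the ball of radius $R$, with finite Fisher information $I_\psi$. Draw all $mN$ samples in advance, and let
$$S=\nabla\log\psi(\theta)+\sum_{\text{all samples}}(z-\theta).$$
Integration by parts in $\theta$ gives $\mathbb E\langle\hat w-\theta,S\rangle=d$.

Let $\mathcal G$ be generated by $\theta$, the transcript and the server's randomness. Later messages depend on a batch only through its line. So $\mathbb E[S\mid\mathcal G]$ is $\nabla\log\psi(\theta)$ plus the sum of the conditional means above, and these form a martingale difference sequence. Since $\hat w-\theta$ is $\mathcal G$-measurable, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat w-\theta\|^2\ge\frac{d^2}{I_\psi+mN(d-1/2)}.$$
Multiply by $mN$ and let $N\to\infty$. ∎

## Appendix B: Mixed Attacks

**Corollary 1.** *Suppose a fixed set of at most $s$ workers sends arbitrary vectors, where $s$ is known and $m\ge4s+1$. These vectors may depend on everything except samples not yet drawn. All other workers use arbitrary nonzero multipliers. Then, with the grouping below, Theorems 1 and 2 hold with $m$ replaced throughout by $\lfloor m/(4s+1)\rfloor$.*

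*Proof.* We group the workers as in median of means [3]. Form $4s+1$ groups of size $\lfloor m/(4s+1)\rfloor$. In each call, run $\textsf{Line}$ separately in every group with parameters $\varphi/3$ and $\delta/4$.

At most $s$ groups contain an arbitrary worker. By Markov's inequality, the probability that more than $s$ of the other groups fail is at most $(4s+1)\delta/(4(s+1))\le\delta$. Outside this event, at least $2s+1$ outputs are within distance $\varphi/3$ of the line of $n(y)$.

Return any output that is within distance $2\varphi/3$ of at least $2s+1$ outputs. Every accurate output qualifies. Two sets of $2s+1$ groups must intersect, so the returned output is within distance $\varphi$ of the line of $n(y)$. The combined routine is therefore reliable, and Lemma 1 and the sample counts apply as before. ∎
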